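# Asymptotic Distribution of Some Non-elitist Metaheuristics for Strongly Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run behavior of simulated annealing with Serafini's Tchebycheff rule and fast cooling, of evolutionary algorithms with binary Pareto tournaments, and of a clonal selection algorithm. None of them uses elitism. The problem has $d$ smooth, strongly convex objectives and satisfies a rank condition, and mutation is Gaussian with a slowly decreasing step size $\sigma_k$. We prove that the population approaches the Pareto optimal set at the sharp rate $\sigma_k^{1/d}$ and then diffuses over all of it. The algorithms all have the same limiting distribution, which is the invariant law of an explicit diffusion. For spherical objectives it is a Dirichlet distribution. For well-conditioned quadratic objectives in many variables it concentrates on one particular weighted sum.

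## 1 Introduction

Many metaheuristics for multiobjective optimization problems (MOPs) compare solutions by Pareto dominance. Since dominance is only a partial order, they can pass from a solution to a worse one through a sequence of incomparable steps. The usual remedy is elitism, and most convergence proofs depend on it [5, 10, 16].

Villalobos-Arias, Coello Coello and Hernández-Lerma [21] studied simulated annealing (SA), evolutionary algorithms (EAs) and an artificial immune system on finite search spaces. They showed that an EA with a fixed mutation rate converges when it keeps an elite set, and not otherwise. For SA they listed three acceptance rules and found the limiting distribution for two of them (see also [22]). That distribution is carried by the minimizers of a sum of the objectives, so it ignores the rest of the Pareto optimal set. The third rule, due to Serafini [18], is the one that accepts every nondominated move, and it was not analyzed.

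This leaves a basic question: where does selection by dominance lead when there is no elite set, no scalarization and no niching? We answer it for a class of algorithms with Gaussian mutation of step size $\sigma_k=\sigma_1k^{-a}$, $0<a\le1/2$. The problems have $d$ smooth, strongly convex objectives with bounded Hessians on $\mathbb R^N$, $N\ge d$, and satisfy a rank condition. We prove the following.

- The population converges almost surely to the Pareto optimal set, and every Pareto optimal point is an accumulation point of the run. The distance to the set is of order $\sigma_k^{1/d}$, and the exponent cannot be improved.
- The population has a limiting distribution. It does not depend on the population size, on the exponent $a$, or on which algorithm of the class is used.
- For quadratic objectives $f_s$ with Hessians $H_s$ of bounded condition number, and $N$ much larger than $d$, this distribution concentrates on the trade-off given by $\sum_s f_s/\operatorname{tr}H_s$.

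The closest earlier result is by Rudolph [15]. He proved convergence of a single-parent EA on one problem with two objectives, using a step size tied to the distance from the Pareto optimal set. Step size control is studied further in [9], and experiments in favor of non-elitist multiobjective EAs are reported in [12]. For one objective, Cerf [2] showed that vanishing mutation can replace elitism. The narrowing of the cone of improving directions, which is behind our exponent $1/d$, is discussed in [1, 17]. We know of no earlier work that identifies the limiting distribution on the Pareto optimal set for dominance selection without an archive.

The picture of a process that is forced onto a manifold and then diffuses along it comes from Katzenberger [7], and was applied to stochastic gradient descent in [11]. That theory requires exponential attraction and does not treat boundaries. Here the attraction is degenerate when $d\ge3$, and the manifold has corners. We use instead the monotonicity of selection in objective space, together with a symmetry of the cone of dominated moves (Lemma 6).

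Section 2 describes the problem and Section 3 the algorithms. Section 4 defines the limiting diffusion and recalls some stochastic calculus. The main results are stated and proved in Section 5, and Section 6 gives conclusions and open questions.

## 2 The Multiobjective Optimization Problem

We wish to minimize $F=(f_1,\dots,f_d):\mathbb R^N\to\mathbb R^d$, where $2\le d\le N$.

**Definition 1:** A point $x$ *dominates* $y$ if $f_s(x)\le f_s(y)$ for all $s$ and $F(x)\ne F(y)$. The points that are not dominated by any point form the *Pareto optimal set* $\mathcal P^*$, and $F(\mathcal P^*)$ is the *Pareto front*.

Throughout the paper we assume:

- **(A1)** Each $f_s$ is $C^\infty$, and all eigenvalues of $\nabla^2f_s(x)$ lie in a fixed interval $[\mu,L]$ with $\mu>0$.
- **(A2)** The Jacobian $DF(x)$ has rank $d-1$ at every $x\in\mathcal P^*$.

The rank $d-1$ is the largest possible on $\mathcal P^*$. If $N>2d-4$, then (A2) holds after almost every linear perturbation of $F$ [4, Theorem 4.1].

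Let $\Lambda=\{\lambda\in\mathbb R^d:\lambda_s\ge0,\ \sum_s\lambda_s=1\}$, and let $\Lambda^\circ$ be the subset on which all $\lambda_s>0$. Put $f_\lambda=\sum_s\lambda_sf_s$, and let $p(\lambda)$ be the minimizer of $f_\lambda$.

**Proposition 1:** The map $p:\Lambda\to\mathcal P^*$ is a smooth diffeomorphism, and $F$ is injective on $\mathcal P^*$.

*Proof.* See [4, Theorem 3.1]. ■

We use the following smooth functions of $\lambda$, where $\Delta$ is the Laplacian:
$$u=F(p(\lambda)),\quad G=DF(p(\lambda)),\quad H=\nabla^2f_\lambda(p(\lambda)),\quad \tau_s=\Delta f_s(p(\lambda)),\quad K=GH^{-1}G^\top .$$
Let $\mathbf 1=(1,\dots,1)$, let $\mathcal T=\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection on $\mathcal T$. By (A2), the kernel of $G^\top$ is spanned by $\lambda$. Hence $G^\top$ is injective on $\mathcal T$, and $\Pi K\Pi$ is positive definite on $\mathcal T$. Let $S$ be its inverse on $\mathcal T$, extended by $S\mathbf 1=0$, and define
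$$\kappa=\operatorname{tr}H-\operatorname{tr}(G^\top SG).$$
Since $SKS=S$ and $\operatorname{tr}(SK)=d-1$, the matrix $Q=H^{-1/2}G^\top SGH^{-1/2}$ is an orthogonal projection of rank $d-1$. As $\kappa=\operatorname{tr}((I-Q)H)$, we get
$$\kappa\ge\mu(N-d+1)>0,\qquad \kappa\ge\operatorname{tr}H-(d-1)\|H\|. \tag{1}$$

**Lemma 1:** On a neighborhood of the Pareto front there are a smooth vector function $\ell$ and a smooth real function $v$ such that, at the point $u(\lambda)$,
$$\ell=\lambda,\quad D\ell=-S,\qquad v=0,\quad \nabla v=\lambda,\quad\nabla^2v=-S .$$

*Proof.* The preceding definitions extend to a neighborhood of $\Lambda$ in its affine hull. Differentiating $\nabla f_\lambda(p(\lambda))=0$ gives $Du\,w=-Kw$ for $w\in\mathcal T$. So the derivative of $(\lambda,r)\mapsto u(\lambda)+r\mathbf 1$ sends $(w,r')$ to $z=-Kw+r'\mathbf 1$. It is inverted by $w=-Sz$ and $r'=\lambda\cdot z$. The map is injective on the compact set $\Lambda\times\{0\}$, so it is a diffeomorphism near that set. Its inverse $(\ell,v)$ satisfies $D\ell=-S(\ell)$ and $\nabla v=\ell$. ■

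We measure the distance to $\mathcal P^*$ by
$$V(x)=\min_{\lambda\in\Lambda}\,[f_\lambda(x)-f_\lambda(p(\lambda))],$$
a dual form of a merit function studied in [19]. If $\lambda$ attains this minimum and $\lambda'\in\Lambda$ is arbitrary, the standard inequalities for strongly convex functions give
$$\tfrac\mu2|x-p(\lambda)|^2\le V(x)\le \tfrac L2\operatorname{dist}(x,\mathcal P^*)^2,\qquad \frac{|\nabla f_\lambda(x)|^2}{2L}\le V(x)\le\frac{|\nabla f_{\lambda'}(x)|^2}{2\mu}. \tag{2}$$

## 3 Algorithms

### 3.1 The Common Scheme

The state in generation $k\ge1$ is a population $X_k=(X_k^1,\dots,X_k^n)$ of $n\ge1$ points of $\mathbb R^N$. The initial population is arbitrary but fixed. The step sizes are
$$\sigma_k=\sigma_1k^{-a},\qquad \sigma_1>0,\quad 0<a\le1/2. \tag{3}$$
Given $X_k$, the $n$ members of $X_{k+1}$ are produced independently, each by the following tournament. The options in it are fixed for the whole run.

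1. *Recombination.* Choose two parents independently and uniformly from $X_k$. The *base* $B$ is the first parent, or the uniform crossover of the two (each coordinate is taken from either parent by a fair coin), or their midpoint. A second base $B'$ is either $B$ itself or an independent copy of it.
2. *Mutation.* Put $Y=B+\sigma_k\xi$ and $Y'=B'+\theta\sigma_k\xi'$. Here $\xi,\xi'$ are independent standard normal vectors and $\theta\in\{0,1\}$.
3. *Selection.* Let $\eta=F(Y)-F(Y')$. The new member is $Y'$ with probability $\rho_k(\eta)$, and $Y$ otherwise.

We write $\eta>0$ if all coordinates of $\eta$ are positive. The measurable functions $\rho_k$ must satisfy, for some constant $c>0$,
$$\rho_k(\eta)=0\ \text{ unless }\eta>0,\qquad 1-\rho_k(\eta)\le\exp\Big(-c\,\frac{\min_s\eta_s}{\sigma_k^2}\Big)\ \text{ if }\eta>0. \tag{4}$$

The main example is *pure dominance*, $\rho_k(\eta)=1\{\eta>0\}$. Up to events of probability zero, it keeps $Y$ unless $Y'$ dominates $Y$. This rule is unchanged when each objective is composed with a strictly increasing function. For pure dominance, our results therefore also cover these transformed problems, whose fronts need not be convex.

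The natural time scale of the algorithm is
$$t_k=\alpha\sum_{j<k}\sigma_j^2,$$
where $\alpha=2/(n+1)$ for midpoint recombination and $\alpha=1$ otherwise. By (3), $t_k\to\infty$.

### 3.2 The Simulated Annealing Algorithm

Take $n=1$ and $\theta=0$, so that $Y'$ is the current point and $Y$ is the proposal. Serafini's rule, with weights $w_s>0$ and temperature $c_k$, accepts $Y$ with probability
$$\min\Big\{1,\exp\Big(\max_s\frac{w_s(f_s(Y')-f_s(Y))}{c_k}\Big)\Big\}.$$
It satisfies (4) whenever $c_k=O(\sigma_k^2)$.

This rule does not converge on arbitrary finite problems, so some assumption on $F$ is needed. Consider a cycle of four states with values $(0,2),(2,0),(1,3),(2,0)$. Every move between neighbors is accepted. Hence the dominated third state has stationary probability $1/4$ at every temperature.

### 3.3 Evolutionary Algorithms

Take independent bases, $\theta=1$ and pure dominance. Then $2n$ offspring are created by recombination and mutation, they are paired, and the $n$ winners become the next parents. This is a generational EA with binary Pareto tournaments. Unlike the tournament algorithm of [6], it has no niching.

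### 3.4 Artificial Immune System

Take $B$ to be the first parent and $B'=B$, with pure dominance. An antibody is cloned, and a mutated clone competes with the original ($\theta=0$) or with a second mutated clone ($\theta=1$). This is a basic clonal selection algorithm. It is simpler than the one studied in [21] and has no memory set.

## 4 Diffusion Theory

**Definition 2:** A *Pareto diffusion* is a continuous adapted process $\lambda(t)$ in $\Lambda$, on a filtered space with an $N$-dimensional Brownian motion $W$, such that each $1/\lambda_s(t)$ is almost surely locally integrable in $t$ and
$$\mathrm du_s(\lambda)=\nabla f_s(p(\lambda))\cdot\mathrm dW+\frac12\Big(\tau_s(\lambda)-\frac1d\,\frac{\kappa(\lambda)}{\lambda_s}\Big)\mathrm dt,\qquad s=1,\dots,d. \tag{5}$$

The terms with $\nabla f_s$ and $\tau_s$ describe the effect of mutation on objective $s$. The last term describes the effect of selection.

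We will need three standard facts. Convergence of processes always means weak convergence in the Skorokhod space. A sequence is *C-tight* if it is tight and all its limits have continuous paths.

**Lemma 2:** Let $W^k$ be martingales in $\mathbb R^N$ that start at $0$ and are constant between deterministic jump times. Suppose that, for each $t$, the numbers $E|W^k(t)|^2$ are bounded, the sum of the fourth moments of the jumps up to time $t$ tends to $0$, and the predictable covariation $\langle W^k\rangle(t)$ tends to $tI$ in probability.

Then $W^k$ converges to a Brownian motion $W$, and the quadratic covariation $[W^k](t)$ tends to $tI$ in probability, locally uniformly in $t$.

Suppose also that $Y^k$ are adapted step processes and $(Y^k,W^k)$ converges to a continuous process $(Y,W)$. Then $W$ is a Brownian motion for the joint filtration. For continuous $g$, the integrals $\int g(Y^k(t-))\,\mathrm dW^k$ converge, jointly with $(Y^k,W^k)$, to $\int g(Y)\,\mathrm dW$.

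*Proof.* See [3, Theorem 7.1.4] and [8, Theorem 2.2]. The martingale property in the joint filtration passes to the limit by uniform integrability, and Lévy's characterization applies. ■

**Lemma 3:** Let $y\ge0$ be a continuous semimartingale with $c\,\mathrm dt\le \mathrm d\langle y\rangle\le C\,\mathrm dt$, where $c>0$. Then $\{t:y(t)=0\}$ has Lebesgue measure zero. If $1/y$ is also locally integrable, then $\int_0^t1\{y=0\}\,\mathrm dy=0$ for all $t$.

*Proof.* We use [14, Section VI.1]. The first claim follows from the occupation times formula. By Tanaka's formula, the integral in the second claim is half the local time at $0$. That local time is
$$\lim_{\varepsilon\searrow0}\frac1\varepsilon\int_0^t1\{y<\varepsilon\}\,\mathrm d\langle y\rangle\le C\lim_{\varepsilon\searrow0}\int_0^t\frac{1\{y<\varepsilon\}}{y}\,\mathrm dt=0.\qquad■$$

**Lemma 4:** Let $\varrho$ be a probability density on a Euclidean space, and let $b$ be a Borel vector field with $\int|b|\varrho<\infty$. Suppose that $\int(\frac12\Delta\varphi+b\cdot\nabla\varphi)\varrho=0$ for all $\varphi\in C^2_c$. Then on every interval $[0,T]$ the equation $\mathrm dX=\mathrm dW+b(X)\,\mathrm dt$ has a weak solution such that every $X(t)$ has density $\varrho$.

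*Proof.* This is a special case of the superposition principle [20, Theorem 2.5]. ■

## 5 Main Results

### 5.1 Convergence and Limiting Distribution

In the following theorems $F$ satisfies (A1) and (A2), and the algorithm is any instance of the scheme of Section 3.1, subject to (3) and (4). Let $D_k=\max_i\operatorname{dist}(X_k^i,\mathcal P^*)$.

**Theorem 1:**

(a) For every $q>0$ we have $E D_k^q=O(\sigma_k^{q/d})$. In particular, $D_k\to0$ almost surely.

(b) The ratio $D_k/\sigma_k^{1/d}$ does not tend to $0$ in probability.

(c) Almost surely, for each $i$, the set of accumulation points of $(X_k^i)_{k\ge1}$ is exactly $\mathcal P^*$.

**Theorem 2:**

(a) For every initial law there is a Pareto diffusion, and it is unique in law. It is a Markov process with a unique invariant distribution $\pi$. Its law converges to $\pi$ exponentially fast in total variation, uniformly in the initial law. Moreover, $\pi(\Lambda^\circ)=1$ and $\pi$ has a smooth positive density on $\Lambda^\circ$.

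(b) The population $X_k$ converges in distribution to $(p(\lambda),\dots,p(\lambda))$, where $\lambda$ has law $\pi$. More precisely, let $j_k(t)=\max\{j:t_j\le t_k+t\}$. As $k\to\infty$, the process $t\mapsto X_{j_k(t)}$ converges to $(p(\lambda(t)),\dots,p(\lambda(t)))$, where $\lambda(t)$ is the stationary Pareto diffusion.

Equation (5) contains no parameter of the algorithm, so $\pi$ depends on $F$ alone. At any given late time the population is a small cluster. It covers $\mathcal P^*$ by moving.

**Theorem 3:**

(a) Let $f_s(x)=\frac12|x-z_s|^2$, where $z_1,\dots,z_d\in\mathbb R^N$ are affinely independent. Then $\pi$ is the Dirichlet distribution with all parameters equal to $(N+1)/d$.

(b) Let the $f_s$ be quadratic with Hessians $H_s$, and suppose that
$$\varepsilon:=(d-1)\max_s\frac{\|H_s\|}{\operatorname{tr}H_s}<1.$$
Put $\hat\lambda_s=\lambda_s\operatorname{tr}H_s/\sum_{s'}\lambda_{s'}\operatorname{tr}H_{s'}$, so that $p(\lambda)$ minimizes $\sum_s\hat\lambda_sf_s/\operatorname{tr}H_s$. Then
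$$E_\pi\sum_{s=1}^d\Big(\hat\lambda_s-\frac1d\Big)^2\le\frac{\varepsilon}{1-\varepsilon}.$$

Note that $\varepsilon\le(d-1)L/(\mu N)$. Thus, when $N$ is large, an algorithm that only tests dominance ends up choosing nearly fixed weights.

### 5.2 Approach to the Pareto Optimal Set

Let $x_k$ be the mean of the population, and let $Z_k=V(x_k)$. Let $\lambda^k$ be a measurable choice of the minimizer in $V(x_k)$, and put $r_k=|x_k-p(\lambda^k)|$. We write $E_k$ for expectation given $X_1,\dots,X_k$.

Two quantities measure the spread of the population. First, $b_k=\sigma_k+\operatorname{diam}X_k$, with the diameter taken in the maximum norm. Second, $\beta_k$ is the largest distance from $x_k$ to one of the $2n$ competitors $Y,Y'$ of generation $k$. All bases lie in the smallest coordinate box that contains $X_k$. Therefore
$$|x_{k+1}-x_k|\le\beta_k,\qquad E_k\beta_k^q\le Cb_k^q .$$

Here and below, $c$ and $C$ are positive constants that do not depend on $k$ and may change from line to line. We also consider *restarted runs*, which begin in some generation $k_0$ with all individuals at the same point of $\mathcal P^*$. Such a run starts with $Z_{k_0}=0$ and diameter $0$, and all our estimates hold uniformly over restarted runs.

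Fix one tournament of generation $k$, and let $J_k$ be the indicator that $Y'$ wins it. The mean gain due to selection is
$$P_k=E_k[\eta J_k]=E_k[\eta\rho_k(\eta)].$$
By (4), all coordinates $P_{k,s}$ are nonnegative. Since $E_kY=x_k$, we have $E_kx_{k+1}-x_k=-E_k[(Y-Y')J_k]$. Also,
$$|\eta-DF(x_k)(Y-Y')|\le C\beta_k^2. \tag{6}$$
It follows that
$$|DF(x_k)(E_kx_{k+1}-x_k)+P_k|\le CE_k[\beta_k^2J_k], \tag{7}$$
and then, by Taylor's formula,
$$E_kf_s(x_{k+1})\le f_s(x_k)-P_{k,s}+Cb_k^2. \tag{8}$$

We will use an elementary fact about nonnegative sequences. For $0\le e<2$ and $h\ge0$,
$$y_{k+1}\le(1-c\sigma_k^e)y_k+C\sigma_k^{e+h}\quad\Longrightarrow\quad y_k=O(\sigma_k^h). \tag{9}$$
It follows by induction, because $(\sigma_k/\sigma_{k+1})^h=1+O(1/k)=1+o(\sigma_k^e)$.

**Lemma 5:** Let $\gamma(z)=\min\{z^{d/2},z^{1/2}\}$. For every $q\ge1$ and every $s$:

(a) $Eb_k^q+E\beta_k^q\le C\sigma_k^q$.

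(b) $P_{k,s}\ge c\sigma_k\gamma(Z_k)-Cb_k^2$.

(c) $EZ_k^q\le C\sigma_k^{2q/d}$ and $Er_k^q\le C\sigma_k^{q/d}$.

*Proof.* (a) With probability at least $n^{-4n}$, independently of the past, all parents chosen in generation $k$ have index $1$. Then all bases coincide. In any case the diameter of the set of bases is at most $\operatorname{diam}X_k$. Thus the $L^q$ norms satisfy
$$\|\operatorname{diam}X_{k+1}\|_q\le(1-n^{-4n})^{1/q}\,\|\operatorname{diam}X_k\|_q+C\sigma_k,$$
and (9) applies with $e=0$.

(b) We drop the index $k$. Let $g_s=\nabla f_s(x)$, and let $\omega$ be the distance from $0$ to the convex hull of the $g_s$. By (2), $\omega^2\ge2\mu Z$. Let $C_0$ be a large constant. If $\omega\le C_0b$, then $\sigma\gamma(Z)\le Cb^2$, and the claim follows from $P_s\ge0$.

Suppose that $\omega>C_0b$. The span $\mathcal G$ of the gradients contains a unit vector $e$ with $g_s\cdot e\ge\omega$ for all $s$. Put $M=\max_s|g_s|$. By (2) and the compactness of $\mathcal P^*$, we have $\omega\le M\le C(1+\omega)$. Let $\zeta=\xi-\theta\xi'$, and consider the event
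$$B=B',\quad|\xi'|\le1,\quad|\zeta|\le3,\quad\zeta\cdot e\ge1,\quad|\operatorname{proj}_{\mathcal G\cap e^\perp}\zeta|\le\frac{\omega}{2M}.$$
Since $\dim(\mathcal G\cap e^\perp)\le d-1$, its conditional probability is at least $c(\omega/M)^{d-1}$.

On this event $Y-Y'=\sigma\zeta$, and both points are within $Cb$ of $x$. If $C_0$ is large enough, every coordinate of $\eta$ is therefore at least $\sigma\omega/2-C\sigma b\ge\sigma\omega/4$. As $\omega>C_0\sigma$, (4) gives $\rho(\eta)\ge c$. Hence
$$P_s\ge c\sigma\,\omega^d/(1+\omega)^{d-1}\ge c\sigma\gamma(Z).$$

(c) It suffices to treat integers $q\ge2$. Put $\delta=f_{\lambda^k}(x_{k+1})-f_{\lambda^k}(x_k)$. Then $0\le Z_{k+1}\le Z+\delta$. By (2), (8) and part (b),
$$|\delta|\le C(\sqrt Z\beta+\beta^2),\qquad E_k\delta\le-c\sigma\gamma(Z)+Cb^2 .$$
In the binomial expansion of $(Z+\delta)^q$, the terms of degree at least two in $\delta$ are bounded by $C(Z^{q-1}\beta^2+\beta^{2q})$. So, for some constants $c',C'>0$,
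$$E_kZ_{k+1}^q\le Z^q-2c'\sigma Z^{q-1}\gamma(Z)+C'Z^{q-1}b^2+Cb^{2q}.$$
Either $C'b^2\le c'\sigma\gamma(Z)$, or $Z\le C[(b^2/\sigma)^{2/d}+(b^2/\sigma)^2]$. Taking expectations and using part (a), we obtain
$$EZ_{k+1}^q\le EZ_k^q-c'\sigma_kE[Z_k^{q-1}\gamma(Z_k)]+C\sigma_k^{2+2(q-1)/d}. \tag{10}$$
For large $q$ the last term is summable. Thus every moment of $Z_k$ is bounded in $k$, and we may assume $\sigma_k\le1$.

For $0<\sigma\le1$ and $z\ge0$, the inequality
$$z^{q-1}\gamma(z)\ge\sigma^{e}(z^q-\sigma^{2q/d})-z^q1\{z>A\} \tag{11}$$
holds both for $(e,A)=(1-1/d,\,1/\sigma)$ and for $(e,A)=(1-2/d,\,1)$. Indeed, the right side is nonpositive unless $\sigma^{2/d}<z\le A$, and on that interval $\gamma(z)/z\ge\sigma^e$.

Since all moments are bounded, $E[Z_k^q;Z_k>1/\sigma_k]$ decays faster than every power of $\sigma_k$. So (10), the first case of (11), and (9) give $EZ_k^q=O(\sigma_k^{(2q-1)/d})$ for all $q$. Consequently $E[Z_k^q;Z_k>1]$ also decays faster than every power. The second case of (11) now gives
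$$EZ_{k+1}^q\le(1-c\sigma_k^{2-2/d})EZ_k^q+C\sigma_k^{2-2/d+2q/d}.$$
The bound on $Z_k$ follows from (9), and the bound on $r_k$ from (2). ■

Taking $q$ large in Lemma 5 and summing over generations, we get
$$E\sup_{j\ge k}(r_j+b_j)\to0\quad\text{as }k\to\infty. \tag{12}$$

### 5.3 The Direction of Selection

The next lemma explains why all the algorithms have the same limit. Near $p(\lambda)$, selection gives every objective the same gain, provided that the gain in objective $s$ is weighted by $\lambda_s$.

**Lemma 6:** Let $\chi\ge0$ be continuous with compact support in $\Lambda^\circ$. For all $s,s'$,
$$E\big[\chi(\lambda^k)\,|\lambda^k_sP_{k,s}-\lambda^k_{s'}P_{k,s'}|\big]=o(\sigma_k^2), \tag{13}$$
$$E\big[\chi(\lambda^k)\,|P_k|\big]\le C\sigma_k(Er_k^{2d})^{1/2}+o(\sigma_k^2). \tag{14}$$

*Proof.* We take $k$ large and drop it from the notation. Put
$$\varepsilon=\frac1{6d},\qquad g_s=\nabla f_s(x),\qquad \zeta=\frac{Y-Y'}\sigma,\qquad \tilde\eta_s=\sigma g_s\cdot\zeta.$$
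Given the past and the bases, $\zeta$ is normal with covariance $(1+\theta)I$. By Lemma 5, all moments of $\zeta$, $\eta$ and $\tilde\eta$ are bounded. The events $r>\sigma^{1/d-\varepsilon}$ and $\beta>\sigma^{1-\varepsilon}$ have probabilities that decay faster than every power of $\sigma$.

We may therefore restrict attention to pasts with $r\le\sigma^{1/d-\varepsilon}$ and $\lambda\in\operatorname{supp}\chi$. Then $\lambda_s\ge c$ for all $s$. Also $|g_s|\ge c$, because $\ker G^\top$ is spanned by $\lambda$, so that no row of $G$ vanishes on $\Lambda^\circ$. In particular, each $\tilde\eta_s$ has a conditional density bounded by $C/\sigma$.

*Step 1: linearization.* We show that, on these pasts,
$$E\big|\eta\rho(\eta)-\tilde\eta\,1\{\tilde\eta>0\}\big|=o(\sigma^2). \tag{15}$$
We may assume $\beta\le\sigma^{1-\varepsilon}$. Then $|\eta-\tilde\eta|\le C\sigma^{2-2\varepsilon}$ by (6), and
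$$|\lambda\cdot\tilde\eta|\le L\sigma r|\zeta|\le C\sigma^{1+1/d-2\varepsilon}.$$
The integrand in (15) vanishes unless $\eta>0$ or $\tilde\eta>0$. In either case both vectors have norm at most $C\sigma^{1+1/d-2\varepsilon}$, since all $\lambda_s\ge c$. By the density bound, this has probability at most $C\sigma^{1/d-2\varepsilon}$.

If all $|\tilde\eta_s|>\sigma^{2-3\varepsilon}$, then $\eta$ and $\tilde\eta$ have the same signs, and by (4) the integrand is at most $C\sigma^{2-2\varepsilon}$. The event that some $|\tilde\eta_s|\le\sigma^{2-3\varepsilon}$ has probability at most $C\sigma^{1-3\varepsilon}$. The two cases contribute $O(\sigma^{2+1/d-4\varepsilon})$ and $O(\sigma^{2+1/d-5\varepsilon})$. This proves (15).

*Step 2: symmetry.* Let $\mathcal E=DF(x)^\top\mathcal T$, the span of the differences $g_s-g_{s'}$. Since $r$ is small, $|DF(x)^\top w|\ge c|w|$ for $w\in\mathcal T$. Hence $\dim\mathcal E=d-1$, and there is a unique $\nu\in\lambda+\mathcal T$ such that $g=\sum_s\nu_sg_s$ is orthogonal to $\mathcal E$. From $|\sum_s\lambda_sg_s|\le Lr$ we get
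$$|g|\le Lr,\qquad|\nu-\lambda|\le Cr,\qquad\nu_s\ge c.$$

The linear map $z\mapsto(\nu_s\,g_s\cdot z)_s$ sends $\mathcal E$ into $\mathcal T$. It is an isomorphism with bounded inverse. Indeed, if $z=DF(x)^\top w$ with $w\in\mathcal T$, then
$$|z|^2=w\cdot DF(x)z\le C|z|\,|DF(x)z|.$$

Write $\zeta=z+y$ with $z\in\mathcal E$ and $y\perp\mathcal E$, and condition on the past, the bases and $y$. Then $z$ has a normal density on $\mathcal E$. This density and its gradient are bounded by constants that do not depend on its mean. Since $g_s-g\in\mathcal E$,
$$\phi_s:=\nu_s\,g_s\cdot\zeta=\nu_s\,g_s\cdot z+\nu_sh,\qquad\text{where } h=g\cdot y=\sum_s\phi_s .$$

The event $\tilde\eta>0$ is empty if $h\le0$. If $h>0$, it says that $\phi$ lies in the regular simplex $h\Lambda^\circ$. The corresponding set of values of $z$ is an affine image of that simplex, with diameter at most $Ch$ and volume at most $Ch^{d-1}$. On this set $0<\phi_s<h$, and the density of $z$ differs from a constant by at most $Ch$. For a constant density, the integrals of $\phi_s$ and $\phi_{s'}$ over the set are equal by symmetry. Therefore the conditional expectations satisfy
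$$E[\phi_s;\tilde\eta>0\mid y]\le C|h|^d,\qquad\big|E[\phi_s-\phi_{s'};\tilde\eta>0\mid y]\big|\le C|h|^{d+1}.$$

Now $|h|\le Lr|\zeta|$ and $\lambda_s\tilde\eta_s=\sigma\phi_s\lambda_s/\nu_s$, where $\lambda_s/\nu_s=1+O(r)$. By (15), the left side of (13) is at most
$$C\sigma E[r^{d+1}(1+|\zeta|)^{d+1}]+o(\sigma^2),$$
and the left side of (14) is at most $C\sigma E[r^d|\zeta|^d]+o(\sigma^2)$. The Cauchy–Schwarz inequality and Lemma 5(c) give both claims. ■

### 5.4 The Diffusion Limit

Let $m_j=x_{j+1}-E_jx_{j+1}$, and define
$$\bar\lambda^k(t)=\lambda^{j_k(t)},\qquad W^k(t)=\sum_jm_j,\qquad R^k(t)=\sum_jP_j .$$
In this subsection, sums over $j$ run over $k\le j<j_k(t)$, the time $t$ is bounded, and $k\to\infty$. Thus $\sum_j\sigma_j^2\to t/\alpha$. For each $k$, the underlying run may be the original one or any run restarted in a generation $k_0\le k$.

**Lemma 7:** We have
$$\sum_jE[\beta_j^2J_j]\to0, \tag{16}$$
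and the martingales $W^k$ satisfy the hypotheses of Lemma 2.

*Proof.* By Lemma 5, $E|f_s(x_j)|$ is bounded. Summing (8) therefore gives $\sum_jEP_{j,s}\le C$.

The matrix $G$ does not vanish on $\Lambda$, so $\|DF(x_j)\|\ge c$ with probability tending to $1$. Given the past and the bases, $(Y-Y')/\sigma_j$ is normal with covariance at least $I$. Hence (6) and Lemma 5(a) give $\mathbb P(|\eta|\le\sigma_j^{3/2})\to0$. Since $\eta>0$ when $J_j=1$,
$$\mathbb P(J_j=1)\le\mathbb P(|\eta|\le\sigma_j^{3/2})+\sigma_j^{-3/2}\sum_sEP_{j,s}.$$
Thus $\sum_j\sigma_j^2\,\mathbb P(J_j=1)\le o(1)+C\sigma_k^{1/2}\to0$. As $E[\beta_j^2J_j]\le C\sigma_j^2\,\mathbb P(J_j=1)^{1/2}$, the Cauchy–Schwarz inequality gives (16).

By Lemma 5(a), $\sum_jE|m_j|^2\le C$ and $\sum_jE|m_j|^4\to0$. It remains to find the covariation. Let
$$\Xi_j=\frac1n\sum_i(X_j^i-x_j)(X_j^i-x_j)^\top,$$
and let $\Gamma_j$ be the conditional covariance of one member of $X_{j+1}$. The members are conditionally independent and identically distributed, so
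$$E_k'\text{-notation aside,}\quad E_j[m_jm_j^\top]=\Gamma_j/n,\qquad E_j\Xi_{j+1}=(1-1/n)\Gamma_j .$$

A base has conditional covariance $\Phi(\Xi_j)$. For the three kinds of recombination, $\Phi(\Xi)$ is $\Xi$, $(\Xi+\operatorname{diag}\Xi)/2$ and $\Xi/2$, respectively. The new member differs from $Y$ only when $J_j=1$. Hence
$$\Gamma_j=\Phi(\Xi_j)+\sigma_j^2I+O(E_j[\beta_j^2J_j]).$$

The difference $\sum_j\Xi_j-\sum_jE_j\Xi_{j+1}$ consists of two end terms of mean size $O(\sigma_k^2)$ and a martingale of variance $O(\sum_j\sigma_j^4)$. It tends to $0$ in probability. By (16), the sum $\Gamma=\sum_j\Gamma_j$ therefore satisfies
$$\Gamma-(1-1/n)\Phi(\Gamma)\to(t/\alpha)I\quad\text{in probability}.$$
The linear map on the left is invertible, since $\Phi$ does not increase the Frobenius norm. By the choice of $\alpha$, it sends $ntI$ to $(t/\alpha)I$. So $\langle W^k\rangle(t)=\Gamma/n\to tI$. ■

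**Lemma 8:** The sequence $(\bar\lambda^k,R^k,W^k)$ is C-tight. For every limit $(\lambda,R,W)$, the process $\lambda$ is a Pareto diffusion driven by $W$, and
$$\mathrm dR_s=\frac1{2d}\,\frac{\kappa(\lambda)}{\lambda_s}\,\mathrm dt. \tag{17}$$

*Proof. Step 1: expansion.* Write
$$F(x_{j+1})-F(x_j)=G(\lambda^j)m_j+\tfrac12D^2F(p(\lambda^j))[m_j,m_j]-P_j+e_j+e_j',$$
where $e_j=(DF(x_j)-G(\lambda^j))m_j$. The $e_j$ are martingale differences, and $E|e_j|^2=o(\sigma_j^2)$ by Lemma 5. By Taylor's formula, $e_j'$ consists of three errors.

- The error in (7) has mean size at most $CE[\beta_j^2J_j]$.
- Replacing $x_{j+1}-x_j$ by $m_j$ in the quadratic term causes an error of mean size at most $C\sigma_j(E[\beta_j^2J_j])^{1/2}$.
- Evaluating the second derivatives at $p(\lambda^j)$ causes an error of mean size $o(\sigma_j^2)$. This is because $D^2F$ is bounded, and uniformly continuous near $\mathcal P^*$.

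By (16), $\sum_jE|e_j'|\to0$. Doob's inequality and (12) now give
$$u(\bar\lambda^k(t))=u(\bar\lambda^k(0))+U^k(t)-R^k(t)+o(1), \tag{18}$$
locally uniformly in $t$, in probability, where
$$U^k(t)=\sum_jG(\lambda^j)m_j+\tfrac12\sum_jD^2F(p(\lambda^j))[m_j,m_j].$$

*Step 2: tightness.* The first sum in $U^k$ is a martingale with vanishing jumps. The increments of its covariation are bounded by a constant times those of $\operatorname{tr}\langle W^k\rangle$. The increments of the second sum are bounded by a constant times those of $\operatorname{tr}[W^k]$. Thus $U^k$ is C-tight by Lemma 7.

If $u(\lambda')\le u(\lambda)$ in every coordinate, then $\lambda'=\lambda$, by Pareto optimality and Proposition 1. By compactness, for every $\varepsilon>0$ there is $\delta>0$ such that
$$u(\lambda')\le u(\lambda)+\delta\mathbf 1\quad\Longrightarrow\quad|\lambda'-\lambda|\le\varepsilon.$$
Since $R^k$ is nondecreasing, (18) gives, for $t\le t'$,
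$$u(\bar\lambda^k(t'))\le u(\bar\lambda^k(t))+U^k(t')-U^k(t)+o(1).$$
So the modulus of continuity of $U^k$ controls that of $\bar\lambda^k$. Hence $\bar\lambda^k$ is C-tight, and by (18) so is $R^k$.

By Lemma 2, every limit satisfies
$$\mathrm du(\lambda)=G\,\mathrm dW+\tfrac12\tau\,\mathrm dt-\mathrm dR, \tag{19}$$
with $R$ continuous and nondecreasing in each coordinate. Stieltjes integrals against nondecreasing functions also pass to the limit. So (13), applied to a countable family of functions $\chi$ whose positivity sets cover $\Lambda^\circ$, gives
$$\lambda_s\,\mathrm dR_s=\lambda_{s'}\,\mathrm dR_{s'}\quad\text{on }\{t:\lambda(t)\in\Lambda^\circ\}. \tag{20}$$

*Step 3: the interior.* Apply Itô's formula to the identities $v(u(\lambda))=0$ and $\ell(u(\lambda))=\lambda$ of Lemma 1. Since $G^\top\lambda=0$ and $\lambda\cdot\tau=\operatorname{tr}H$, we obtain
$$\lambda\cdot\mathrm dR=\tfrac12\kappa\,\mathrm dt, \tag{21}$$
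$$\mathrm d\lambda=-SG\,\mathrm dW+h(\lambda)\,\mathrm dt+S\,\mathrm dR, \tag{22}$$
where $h$ is a smooth function determined by $F$.

Each column of $S$ is a nonzero vector of $\mathcal T$, and $G^\top$ is injective on $\mathcal T$. Thus $c\,\mathrm dt\le\mathrm d\langle\lambda_s\rangle\le C\,\mathrm dt$. By Lemma 3, the set of times with $\lambda(t)\notin\Lambda^\circ$ has Lebesgue measure zero. On the complementary set, (20) and (21) give (17). Since $R$ is finite and $\kappa$ is bounded below by (1), each $1/\lambda_s$ is locally integrable.

*Step 4: the boundary.* It remains to show that $\mathrm dR$ has no mass on the times with $\lambda(t)\notin\Lambda^\circ$. Write its restriction to those times as $z(t)\,\mathrm dM$, where $M$ is a positive measure and $z(t)\in\Lambda$.

By (21), $\lambda\cdot z=0$ almost everywhere for $M$. So $z_s=0$ whenever $\lambda_s>0$. By (22) and the second part of Lemma 3, $(Sz)_s=0$ whenever $\lambda_s=0$, again almost everywhere for $M$. Together these give $z^\top Sz=0$, and hence $z=\mathbf 1/d$. This contradicts $\lambda\cdot z=0$ unless $M=0$. Therefore (17) holds at all times, and (19) is (5). ■

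The next proof combines the monotonicity of the singular drift with a variable quadratic form and an exponential weight. These devices come from the theory of obliquely reflected diffusions [13].

**Lemma 9:** Two Pareto diffusions with the same initial value and the same Brownian motion coincide.

*Proof.* As in (22), every Pareto diffusion satisfies
$$\mathrm d\lambda=-SG\,\mathrm dW+h(\lambda)\,\mathrm dt+A(\lambda)\psi(\lambda)\,\mathrm dt,\qquad A=\frac{\kappa}{2d}S,\quad\psi_s(\lambda)=\frac1{\lambda_s}. \tag{23}$$
Let $A^+=(2d/\kappa)\Pi K\Pi$. This matrix is smooth, it is positive definite on $\mathcal T$, and $A^+A=\Pi$.

For two solutions $\lambda,\lambda'$, put $\delta=\lambda-\lambda'\in\mathcal T$ and $\Theta=\delta^\top A^+(\lambda)\delta\ge c|\delta|^2$. In Itô's formula for $\Theta$, the singular drift of $\delta$ contributes
$$2\delta\cdot(\psi(\lambda)-\psi(\lambda'))+2\delta^\top A^+(\lambda)\big(A(\lambda)-A(\lambda')\big)\psi(\lambda').$$
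The first term is nonpositive because $1/y$ is decreasing. The second is at most $C|\delta|^2|\psi(\lambda')|$. All other drift terms are at most $C|\delta|^2(1+|\psi(\lambda)|)$, since $SG$, $h$ and $A^+$ are smooth. Thus, for large $C$,
$$\Theta(t)\exp\Big(-C\int_0^t\big(1+|\psi(\lambda)|+|\psi(\lambda')|\big)\,\mathrm dt\Big)$$
is a nonnegative local supermartingale that starts at $0$. It vanishes identically. The integral is finite by Definition 2, so $\delta=0$. ■

### 5.5 Proofs of the Theorems

**Proof of Theorem 2.** (a) Lemma 9 and the Yamada–Watanabe argument [14, Section IX.1] give uniqueness in law. For existence from $\lambda\in\Lambda$, apply Lemma 8 to the runs restarted at $p(\lambda)$ in generation $k$. Call the resulting law $\mathbb P_\lambda$.

By Lemma 8 and uniqueness, the processes $\bar\lambda^k$ of runs restarted in generations $k\to\infty$, at points tending to $p(\lambda)$, also converge to $\mathbb P_\lambda$. A diagonal argument then shows that $\lambda\mapsto\mathbb P_\lambda$ is weakly continuous. Mixtures of the $\mathbb P_\lambda$ give solutions with any initial law. Conditionally on its past, a time-shifted solution is again a solution, so uniqueness yields the Markov property.

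Let $O$ be a relatively open ball with closure in $\Lambda^\circ$. Let $\Omega\supset\overline O$ be any smooth connected domain with closure in $\Lambda^\circ$. On $\Omega$, equation (23) is a uniformly elliptic equation with smooth coefficients in the affine hull of $\Lambda$. So the process killed on leaving $\Omega$ has a continuous, strictly positive transition density.

From any starting point, the process is in $\Lambda^\circ$ at almost all times, and every point of $\Lambda^\circ$ belongs to such a domain $\Omega$. Hence $\mathbb P_\lambda(\lambda(1)\in O)>0$ for all $\lambda\in\Lambda$. This probability is lower semicontinuous in $\lambda$, and $\Lambda$ is compact. Using the killed density once more, we find $c_O>0$ such that
$$\mathbb P_\lambda(\lambda(2)\in\cdot\,)\ge c_O\operatorname{Leb}(\,\cdot\cap O)\qquad\text{for all }\lambda\in\Lambda. \tag{24}$$

This is Doeblin's condition. It gives a unique invariant law $\pi$, and a total variation distance of at most $Ce^{-ct}$ from $\pi$ at time $t$. Since no time is spent on the boundary, $\pi(\Lambda^\circ)=1$. On $\Lambda^\circ$, the measure $\pi$ solves the stationary Fokker–Planck equation, so it has a smooth density by elliptic regularity. The density is positive by (24), because $O$ is arbitrary.

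(b) Fix $T>0$, and let $k'$ be the largest index with $t_{k'}\le t_k-T$. Then $k'\to\infty$ and $t_k-t_{k'}\to T$. By Lemma 8, every limit law of $\lambda^k=\bar\lambda^{k'}(t_k-t_{k'})$ is the law at time $T$ of some Pareto diffusion. It is therefore within $Ce^{-cT}$ of $\pi$. As $T$ is arbitrary, the law of $\lambda^k$ converges to $\pi$.

By Lemma 8 and uniqueness in law, $\bar\lambda^k$ converges to the stationary Pareto diffusion. Finally, $|X_j^i-p(\lambda^j)|\le r_j+Cb_j$, and (12) completes the proof. ■

**Proof of Theorem 1.** (a) We have $D_k\le r_k+Cb_k$, so the moment bound follows from Lemma 5. For large $q$ it is summable, which gives almost sure convergence.

(b) Suppose that $D_k/\sigma_k^{1/d}\to0$ in probability. By (2), $r_k\le C(D_k+b_k)$. So $r_k/\sigma_k^{1/d}\to0$ in probability, and by Lemma 5(c) also in every $L^q$. Then (14) gives $E[\chi(\lambda^k)|P_k|]=o(\sigma_k^2)$ for every $\chi$ as in Lemma 6. Hence every limit in Lemma 8 satisfies $\int\chi(\lambda)\,\mathrm dR=0$ for all such $\chi$. This contradicts (17) and (1).

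(c) By (a), all accumulation points lie in $\mathcal P^*$. For the converse, let $O$ be a ball as in (24). The stationary Pareto diffusion is in $O$ at one of the times $2,4,\dots,2m$ with probability at least $1-(1-c)^m$. Since $\bar\lambda^k$ converges to this process and $O$ is open,
$$\mathbb P(\lambda^j\in O\text{ infinitely often})=\lim_{k\to\infty}\mathbb P(\lambda^j\in O\text{ for some }j\ge k)\ge1-(1-c)^m .$$
Let $m\to\infty$, and use a countable base of balls. Almost surely, every point of $\Lambda$ is then an accumulation point of $(\lambda^j)$. The claim follows from (12) and Proposition 1. ■

The condition $a\le1/2$ in (3) cannot be relaxed in Theorem 1(c). If $a>1/2$, Lemma 5(a) and (8) still hold, and $\sum_kEb_k^2<\infty$. By the supermartingale convergence theorem, $F(x_k)$ then converges almost surely. So the run accumulates at no more than one point of $\mathcal P^*$.

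**Proof of Theorem 3.** (a) Here $p(\lambda)=\sum_s\lambda_sz_s$ and $H=I$, so $\tau_s=N$ and $\kappa=N-d+1$. We work in the affine hull of the simplex $\mathcal P^*$, with barycentric coordinates $\lambda_s(x)$. Let $\varrho$ be the probability density on $\mathcal P^*$ proportional to $\prod_s\lambda_s^{\kappa/d}$.

This density vanishes on the boundary, and both $\nabla\varrho$ and $\varrho/\lambda_s$ are integrable. Integration by parts shows that Lemma 4 applies, with $b=\frac12\nabla\log\varrho$ inside the simplex and $b=0$ elsewhere. The resulting continuous process $X$ has density $\varrho$ at all times. Hence it stays in $\mathcal P^*$, and each $1/\lambda_s(X)$ is integrable in time.

Since $(x-z_s)\cdot\nabla\lambda_{s'}=\lambda_{s'}(x)-1\{s=s'\}$, the drift of $f_s(X)$ is
$$\frac{d-1}2+\frac\kappa{2d}\Big(d-\frac1{\lambda_s}\Big)=\frac12\Big(N-\frac1d\,\frac\kappa{\lambda_s}\Big).$$
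Complete the Brownian motion that drives $X$ to an $N$-dimensional one by adding independent coordinates. The martingale part of $f_s(X)$ is then $\int\nabla f_s(X)\cdot\mathrm dW$. Thus $\lambda(X)$ satisfies (5). By Theorem 2(a), $\pi$ is the Dirichlet law with parameters $1+\kappa/d=(N+1)/d$.

(b) Now $\tau_s=\operatorname{tr}H_s$ is constant. Taking expectations in (5) for the stationary process gives
$$E_\pi[\kappa/\lambda_s]=d\cdot\tau_s.$$
By (1) and $\|H\|\le\sum_s\lambda_s\|H_s\|$, we have $\kappa\ge(1-\varepsilon)\,\lambda\cdot\tau$. Hence $E_\pi[1/\hat\lambda_s]\le d/(1-\varepsilon)$. Since $0<\hat\lambda_s\le1$ almost surely and $\sum_s\hat\lambda_s=1$,
$$\sum_s\Big(\hat\lambda_s-\frac1d\Big)^2\le\sum_s\frac{(\hat\lambda_s-1/d)^2}{\hat\lambda_s}=\frac1{d^2}\sum_s\frac1{\hat\lambda_s}-1 .$$
The expectation of the right side is at most $\varepsilon/(1-\varepsilon)$. ■

## 6 Conclusions and Future Work

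On problems that satisfy (A1) and (A2), the three metaheuristics of Section 3 need no elitism. A slowly decreasing step size is enough for convergence, and a single run comes arbitrarily close to every Pareto optimal point. The three algorithms share one limiting distribution, which is determined by the problem.

The same analysis measures two weaknesses of selection by dominance. The first concerns the number of objectives. Among the power schedules that cover all of $\mathcal P^*$, the best rate of approach is $k^{-1/(2d)}$. The second concerns the number of variables. For well-conditioned quadratic problems with $N$ much larger than $d$, the limiting distribution has full support, but most of its mass lies near one trade-off.

Our proofs are restricted to a fixed population size, isotropic Gaussian mutation and binary tournaments. We do not know whether nondominated sorting leads to the same diffusion, or how a niching mechanism changes the selection term in (5). Multimodal problems, in which a run may move between several locally optimal sets, also remain open.
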